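# The Sample Size Needed to Test High-Dimensional Sphericity with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider testing the sphericity of a centered $p$-variate normal population against all covariance matrices whose normalized squared Frobenius distance from sphericity is at least $\Delta_L$. The observations are read once, and only $B$ bits are kept between observations. Computation and data-independent randomness are free. With unlimited memory, the required sample size is of order $n_0=p/\Delta_L$. For $p^{-O(1)}\le\Delta_L\le p/(\log p)^3$ and $B\ge(\log p)^3$, we show that the optimal sample size is $n_0+\min\{n_0^2/(1+B/p),\,n_0p/\sqrt B\}$, up to a factor of order at most $\sqrt{\log p}$. We determine this factor too, except when $B$ is slightly below $n_0^2$. When $B=o(n_0p)$ and the optimal sample size is $o(p)$, we find the exact asymptotic constants for the maximal sample size and for the expected sample size under the null hypothesis. They are attained by a cross-data-matrix test that stores coarsely encoded observations.

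**Keywords:** Cross-data-matrix method; HDLSS; Memory constraint; Sequential test; Sphericity.

**Subject Classifications:** 62H15; 62L10; 62C20.

## 1. INTRODUCTION

High-dimension, low-sample-size (HDLSS) data are expensive both to collect and to keep. Yata et al. (2018) addressed the cost of collection for the sphericity test. They constructed an unbiased estimator of a sphericity measure by the extended cross-data-matrix method, chosen for its low computational cost, and found a sample size that controls both size and power. Their statistic uses the whole data matrix. In this paper, we determine how many observations are needed when that matrix cannot be kept.

Let $x_1,x_2,\ldots$ be i.i.d. as $N_p(0,\Sigma)$. Put $\sigma=\mathrm{tr}(\Sigma)/p$ and $\Delta=\|\Sigma/\sigma-I\|_F^2$, where $\sigma\in[1/p,p]$ is unknown. The hypotheses are
$$H_0:\Delta=0\quad\text{vs.}\quad H_1:\Delta\ge\Delta_L .\tag{1.1}$$
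Nothing else is assumed about the eigenvalues or eigenvectors of $\Sigma$.

A *$B$-bit test* starts from a fixed state and updates it by
$$m_t=F_t(m_{t-1},x_t,\omega)\in\{0,1\}^B .$$
The measurable maps $F_t$ are arbitrary, and $\omega$ is a random element independent of the data. Two states, "accept" and "reject", are absorbing. The sample size $N$ is the time of absorption.

Fix $\alpha,\beta\in(0,1/2)$, and consider all $B$-bit tests with size at most $\alpha$ and power at least $1-\beta$ throughout $H_1$. Let $N_{\max}$ be the smallest deterministic bound on $N$ among these tests. Let $N_E$ be the infimum of $\sup_{H_0}E(N)$. We write
$$n_0=p/\Delta_L,\qquad b=(B\log 2)/p,\qquad \ell=\log p .$$
All limits are taken as $p\to\infty$. We assume throughout that

**(A-i)** $p^{-c_0}\le\Delta_L\le p/\ell^3$ for some fixed $c_0>0$, and $B\ge\ell^3$.

For the exact constants, we also assume that

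**(A-ii)** $b=o(n_0)$ and $n_0^2/(1+b)=o(p)$.

The first part of (A-ii) says that the memory constraint is binding. The second is the HDLSS condition for the resulting sample size. If $\Delta_L/\sqrt p\to\infty$, then (A-ii) holds for every $B=o(n_0p)$.

In our normalization, the sample size of Yata et al. (2018) near $H_0$ is $C=2(z_\alpha+z_\beta)n_0$, where $z_\alpha$ is the upper $\alpha$ point of $N(0,1)$. Under (A-i) and (A-ii), we prove that
$$N_{\max}=\frac{C^2}{2\{1+\psi(b)\}}\{1+o(1)\},\qquad 
\psi(b)=\sup\Big\{\sum_i(1-e^{-2r_i})^2:\ r_i\ge0,\ \sum_ir_i\le b\Big\}.\tag{1.2}$$
Thus a memory of $O(p)$ bits squares the order of the sample size. We also obtain the exact constant for $N_E$. Under (A-i) alone, we give upper and lower bounds that differ by a factor of order at most $\sqrt\ell$. They agree up to constants unless $B$ is slightly below $n_0^2$.

Frobenius-type tests were studied by John (1971), Ledoit and Wolf (2002) and Chen et al. (2010). Cai and Ma (2013) established the rate $n_0$ for the identity test without memory constraints. Known memory lower bounds concern alternatives with a hidden low-dimensional structure: a correlated pair of coordinates (Dagan and Shamir, 2018), a sparse spike (Garg et al., 2026), or a non-Gaussian direction (Pensia et al., 2026). The alternatives that are hard in (1.1) have full rank. We know of no earlier memory–sample tradeoff for this problem. The closest analogue is the work of Diakonikolas et al. (2019) on discrete uniformity testing. They also compare a stored sample with the rest of the stream, and they give bounds on the order of the sample size.

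Several of our tools are borrowed. The chain rule over successive memory states is used by Steinhardt et al. (2016) and Pensia et al. (2026). Barnes et al. (2020) bound the Fisher information of a short message. Our multiscale argument adapts an idea from the coin problem of Braverman et al. (2020); see Wu et al. (2026) for a related cost in mean estimation. We combine these with a conjugate prior, which reduces the testing problem to compressing a sample covariance matrix, and with a sharp bound for that compression.

Section 2 constructs unbiased estimators of the sphericity measure in limited memory. Section 3 bounds the information that a memory state can carry. Section 4 gives the optimal sample sizes and the procedures. All proofs are in the Appendix.

## 2. UNBIASED ESTIMATORS OF SPHERICITY MEASURE IN LIMITED MEMORY

For a symmetric matrix $A$, write $A^\circ=A-\mathrm{tr}(A)I/p$ and $\langle A,A'\rangle=\mathrm{tr}(AA')$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $\lesssim$ for an inequality up to a constant factor. A quantity is *negligible* if it is $O(p^{-j})$ for every $j$.

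We first encode a single observation, by rejection sampling as in Harsha et al. (2010).

**Lemma 2.1.** *Let $a\in(0,1)$, $r=-\frac12\log(1-a)$, $\varepsilon\in[1/\ell,1)$ and $v>0$. Using $\omega$, any $x$ with $\|x\|^2\le(1+\varepsilon)pv$ can be encoded by an integer not exceeding $e^{p(r+3\varepsilon)}$. The decoded vector has a law at negligible total variation distance from $N_p(\sqrt a\,x,(1-a)vI)$.*

Let $\hat\sigma$ be the average of $\|x_j\|^2/p$ over a pilot sample of size $h$. For every $\Sigma$, $\mathrm{Var}(\hat\sigma/\sigma)\le2/h$.

An *epoch* consists of $k+h$ new observations. The first $k$ are encoded with $v=\hat\sigma$ and parameters $a_1,\ldots,a_k$. If one of them violates the norm condition of Lemma 2.1, we reject $H_0$ at once. In the analysis, we use the ideal decoded vectors
$$\tilde x_i\sim N_p(0,\Sigma_i),\qquad \Sigma_i=a_i\Sigma+(1-a_i)\hat\sigma I,$$
which are independent given $\hat\sigma$. Denote the other $h$ observations by $y_j$, and put $q_j=\|y_j\|^2$. Define
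$$A=\sum_{i=1}^ka_i(\tilde x_i\tilde x_i^T)^\circ,\qquad 
V=\frac1{h(h-1)}\sum_{j\ne j'}\Big\{\frac{(q_j-q_{j'})^2}4-\frac{q_jq_{j'}}p\Big\},$$
$$T=\sum_{j=1}^hy_j^TAy_j+hV.\tag{2.1}$$
The first term is a cross-data-matrix statistic in the sense of Yata and Aoshima (2010). The second uses only the lengths of the observations. Apart from the $k$ code words, only a few running sums must be stored.

**Lemma 2.2.** *Let $\varphi=\sum_ia_i^2$. Given $\hat\sigma$, $E(T)=h(1+\varphi)\sigma^2\Delta$. If $h\to\infty$ and $\hat\sigma/\sigma\to1$, then, uniformly in $\Sigma$,*
$$\mathrm{Var}(T)=2h(1+\varphi)p^2\sigma^4\{1+o(1)+O(\varrho+\sqrt\varrho)\},$$
*where*
$$\varrho=\frac\Delta p+\frac{\Delta^2}{p^2}+\frac{\varphi(h+\varphi)(\Delta+\Delta^2)}{(1+\varphi)p^2}.$$

Our second estimator is a linear sketch in the manner of Alon et al. (1999). Let $\Gamma_1,\ldots,\Gamma_D$ be independent standard normal elements of the space of traceless symmetric matrices, included in $\omega$. Let $S_{(1)}$ and $S_{(2)}$ be the averages of $x_jx_j^T$ over two disjoint samples of size $h$. Put
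$$T'=D^{-1}\sum_{i=1}^D\langle\Gamma_i,S_{(1)}\rangle\langle\Gamma_i,S_{(2)}\rangle .\tag{2.2}$$
This requires $2D$ running sums.

**Lemma 2.3.** *We have $E(T')=\sigma^2\Delta$ and*
$$\frac{\mathrm{Var}(T')}{\sigma^4}\lesssim\frac{\Delta+\Delta^2}h+\frac{(p+\Delta)^2}{h^2}+\frac{(\Delta+p^2/h)^2}D .$$

## 3. INFORMATION CARRIED BY A MEMORY STATE

Fix an arbitrary $B$-bit test. We condition on $\omega$ in this section, and every bound is uniform in $\omega$.

Let $d$ be an integer with $d/(n_0p)\to1$, and put $\delta=p/d$. We give $\Sigma$ the inverse Wishart prior
$$\Sigma=d(GG^T)^{-1},$$
where $G$ is a $p\times(d+p+1)$ standard normal matrix. The Appendix shows that $d$ can be chosen so that $H_1$ has prior probability tending to one. Let $P_1$ be the resulting law of the data, and let $P_0$ be the law under $\Sigma=I$.

Put $X=(x_1,\ldots,x_t)$, $S=XX^T-tI$ and $H=S/(d+t)$. By conjugacy, $E(\Sigma\mid X)=I+H$, and the predictive law is multivariate $t$. More precisely,
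$$x_{t+1}\mid(X,w)\sim N_p(0,I+\Theta),\qquad \Theta=w(I+H)-I,\qquad w=\frac{d+t}{\chi^2_{d+t+2}},\tag{3.1}$$
where $w$ is independent of $X$ and $E(w)=1$.

For $t\le d$ and a large constant $K$, let $E_t$ be the event on which the following hold:

1. $\|S\|\le K(p+\sqrt{tp})$ and $|\mathrm{tr}(S)|\le\ell\sqrt{tp}$.
2. If $t\le p$, every nonzero eigenvalue of $XX^T/p$ is within $K(\sqrt\delta+\sqrt{t/p}+\ell/\sqrt p)$ of one.

Call a state $m$ *regular* at time $t$ if
$$P_1(m_t=m)\ge2^{-B}e^{-\ell^2}\quad\text{and}\quad P_1(E_t\mid m_t=m)\ge1/2 .$$
For such a state, let $E_*$ denote expectation under $P_1$ given $m_t=m$, $E_t$ and $|w-1|\le\ell/\sqrt d$. Put $\bar H=E_*(H)$.

Let $Q_{t,s}(\cdot\mid m)$ be the mixture of $N_p(0,I+s\Theta)$ under $E_*$. Let $\chi^2_{t,s}(m)$ be its chi-square divergence from $N_p(0,I)$. At irregular and absorbing states, we set $Q_{t,s}=N_p(0,I)$. Finally, let $\tilde P$ be the law of the experiment in which $x_{t+1}$ is drawn from $Q_{t,1}(\cdot\mid m_t)$.

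**Lemma 3.1.** *Assume (A-i). Suppose that $n=O(n_0^2)$, $n=o(d)$ and $u:=(p+n)B/d^2=O(1/\ell)$. Then, for $t\le n$, the laws of $m_t$ under $P_1$ and $\tilde P$ are at negligible total variation distance. Uniformly over $t<n$, regular nonabsorbing $m$ and $s\in\{1,3\}$,*
$$\chi^2_{t,s}(m)=\frac{s^2}2\|\bar H\|_F^2+\Big\{\frac{s^4}2+o(1)\Big\}\delta^2+O(u/\ell).\tag{3.2}$$

The term $\delta^2/2$ is the information in the length of the new observation. All other information must pass through $\bar H$. The next two lemmas bound it.

**Lemma 3.2.** *Assume (A-i) and $n=o(p)$. Uniformly over $t<n$ and regular $m$,*
$$\|\bar H\|_F^2\le\delta^2\{\psi(b)+o(1+b)\}.$$

**Lemma 3.3.** *Assume (A-i). For $t\le d$, under $P_1$,*
$$E\big(\|\bar H\|_F^2;\ m_t\text{ is regular}\big)\lesssim\frac B{d^2}\Big\{p+\frac t{\log(2+t/p)}\Big\}.$$

Lemma 3.2 holds for any $B$-bit function of $X$. The logarithm in Lemma 3.3 arises because the state must be updated one observation at a time.

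## 4. SAMPLE SIZE TO CONTROL BOTH SIZE AND POWER

### 4.1. Order of the Sample Size

**Theorem 4.1.** *Assume (A-i), and put $\Lambda=\log(2+n_0/\sqrt B)$. For large $p$,*
$$n_0+\min\Big\{\frac{n_0^2}{1+b},\ n_0p\sqrt{\frac\Lambda B}\Big\}\ \lesssim\ N_E\le N_{\max}\ \lesssim\ n_0+\min\Big\{\frac{n_0^2}{1+b},\ n_0p\sqrt{\frac\ell B}\Big\}.$$
*The constants depend only on $\alpha$, $\beta$ and $c_0$.*

The two sides have the same order if $B\ge n_0^2$, or if $B\le n_0^2p^{-c}$ for a fixed $c>0$. In the remaining range, they differ by a factor of order at most $\sqrt\ell$. Table 1 shows the resulting phases.

**Table 1.** Optimal sample size for $1\le\Delta_L\le\sqrt p$, with logarithmic factors omitted.

| Memory | Sample size | What is stored |
|---|---|---|
| $B\le\Delta_L^2$ | $p^2/\Delta_L^2$ | moments of the lengths |
| $\Delta_L^2\le B\le p^2/\Delta_L^2$ | $p^2/(\Delta_L\sqrt B)$ | a linear sketch |
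| $p^2/\Delta_L^2\le B\le p^2/\Delta_L$ | $p^3/(\Delta_L^2B)$ | encoded observations |
| $B\ge p^2/\Delta_L$ | $p/\Delta_L$ | encoded observations |

The next result follows directly from Theorem 4.1.

**Corollary 4.1.** *Assume (A-i).*

*(i) If $\Delta_L\ge1$, then a sample size of order $n_0$ is attainable if and only if $B\gtrsim n_0p$.*

*(ii) If $\Delta_L$ is fixed and $B\le p^{2-c}$ for a fixed $c>0$, then $N_E$ and $N_{\max}$ are both of order $p^2\sqrt{(\log p)/B}$.*

By (i), any test with the sample size of Yata et al. (2018) needs, up to a constant factor, one bit for every entry of the data matrix.

### 4.2. Exact Sample Size in the HDLSS Context

Put
$$\iota=\frac{1+\psi(b)}{2n_0^2},\qquad \mathcal K=(1-\alpha)\log\frac{1-\alpha}\beta+\alpha\log\frac\alpha{1-\beta}.$$

**Theorem 4.2.** *Assume (A-i) and (A-ii). Then*
$$N_{\max}=\frac{(z_\alpha+z_\beta)^2}{\iota}\{1+o(1)\}\qquad\text{and}\qquad N_E=\frac{2\mathcal K}\iota\{1+o(1)\}.$$

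The first formula is (1.2). Both are attained by the following procedure, in which $\alpha'<\alpha$ and $\beta'<\beta$ are close to $\alpha$ and $\beta$.

1. Choose rates $r_1,\ldots,r_k$ that nearly attain $\psi(b)$, and put $a_i=1-e^{-2r_i}$. Choose $h\to\infty$ with $k=o(h)$ and $h=o(1/\iota)$. Compute $\hat\sigma$ from a pilot sample of size $h$.

2. Run successive epochs, erasing the code words after each one. Let $Z(s)$ be the sum of $T/(2n_0p\hat\sigma^2)$ over the first $\lfloor s/(h\iota)\rfloor$ epochs.

3. For $N_{\max}$, take $s=(z_{\alpha'}+z_{\beta'})^2$ and reject $H_0$ if $Z(s)>z_{\alpha'}\sqrt s$. For $N_E$, inspect $Z(s)-s/2$ on a fine finite grid of times. Reject when it exceeds $\log\{(1-\beta')/\alpha'\}$. Accept when it falls below $\log\{\beta'/(1-\alpha')\}$, or when the grid ends.

**Remark 4.1.** As $b\to\infty$,
$$\psi(b)/b\to\max_{r>0}(1-e^{-2r})^2/r=0.8145\ldots.$$
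The maximizer corresponds to about $0.906$ bits per coordinate. Thus, under (A-ii) with $b\to\infty$, it is optimal to store many observations at slightly less than one bit per entry. If $B=o(p)$, then $\psi(b)\to0$ and the lengths alone are asymptotically optimal.

**Remark 4.2.** The lower bounds come from dense alternatives. For a single spike of fixed strength, Mitliagkas et al. (2013) recover the leading direction from $O(p\log p)$ observations while storing $O(p)$ numbers. With $\Delta_L$ fixed and $B$ of order $p\log p$, Corollary 4.1 shows that (1.1) requires order $p^{3/2}$ observations. Our lower bounds therefore do not apply to the narrower spiked hypotheses in Section 5 of Yata et al. (2018).

**Remark 4.3.** The results concern normal data and one pass. The encoder in Lemma 2.1 takes exponential time. We do not determine the exact constants outside (A-ii).

## A. APPENDIX

The letters $K$ and $c$ denote positive constants that may change from line to line. We use the following standard facts.

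**(F1)** For $j\le j'$, the singular values of a $j\times j'$ standard normal matrix lie in $\sqrt{j'}\pm(\sqrt j+x)$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F2)** A 1-Lipschitz function of a standard normal vector is sub-Gaussian about its mean with variance proxy $1$. For a Haar element of $SO(p)$ with the Frobenius metric, the proxy is $K/p$ (Meckes, 2019).

**(F3)** The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. In particular, Gaussian polynomials of bounded degree have bounded kurtosis (Janson, 1997).

**(F4)** Let the columns of $U$ be an orthonormal basis of a uniformly distributed $t$-dimensional subspace of $\mathbb R^p$. For symmetric $W<I$,
$$E\det(I_t-U^TWU)^{-p/2}=\det(I-W)^{-t/2}$$
(Chikuse, 1990).

**(F5)** For probability laws $\nu$ and $\mu$, $E_\nu(f)\le\mathrm{KL}(\nu\|\mu)+\log E_\mu(e^f)$.

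### A.1. The Estimators

**Proof of Lemma 2.1.** Take $v=1$. Let $R$ be the density of the target law with respect to $N_p(0,I)$. At $z=\sqrt a\,x+\sqrt{1-a}\,g$,
$$\log R(z)=pr+\tfrac12\big\{a(\|x\|^2-\|g\|^2)+2\sqrt{a(1-a)}\,x^Tg\big\}.$$
For standard normal $g$, we have $\|g\|^2\ge(1-\varepsilon)p$ and $x^Tg\le\varepsilon p$, except with negligible probability. On this event, $R(z)\le R_0:=e^{p(r+2\varepsilon)}$.

Let $\omega$ contain a fresh list of independent standard normal candidates. Accept a candidate $z$ with probability $1\{R(z)\le R_0\}R(z)/R_0$, and store the index of the first accepted one. Each trial succeeds with probability at least $1/(2R_0)$. Hence the index exceeds $R_0e^{\varepsilon p}$ with negligible probability. The accepted candidate has the target law conditioned on $R\le R_0$. ∎

**Proof of Lemma 2.2.** Take $\sigma=1$ and put $\Sigma_*=\Sigma-I$. We use
$$\mathrm{tr}(\Sigma^2)=p+\Delta,\qquad \mathrm{tr}(\Sigma^4)\lesssim p+\Delta^2,\qquad \|\Sigma\|\le1+\sqrt\Delta .$$
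Since $E(A)=\varphi\Sigma_*$ and $\mathrm{Var}(q_j)=2\mathrm{tr}(\Sigma^2)$, the formula for $E(T)$ follows.

The first term of (2.1) has variance
$$2hE\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+h^2\mathrm{Var}\langle A,\Sigma_*\rangle .$$
Here $\mathrm{Var}\langle A,\Sigma_*\rangle=2\sum_ia_i^2\mathrm{tr}\{(\Sigma_*\Sigma_i)^2\}\lesssim\varphi(\Delta+\Delta^2)$. By independence,
$$E\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2=\varphi^2\mathrm{tr}\{(\Sigma_*\Sigma)^2\}+\sum_ia_i^2E\|\Sigma^{1/2}(\tilde x_i\tilde x_i^T-\Sigma_i)^\circ\Sigma^{1/2}\|_F^2 .$$
The first summand is $O\{\varphi^2(\Delta+\Delta^2)\}$. Without the operation $\circ$, the last expectation equals
$$\{\mathrm{tr}(\Sigma\Sigma_i)\}^2+\mathrm{tr}\{(\Sigma\Sigma_i)^2\}=p^2\{1+o(1)\}+O(p\Delta+\Delta^2).$$
The operation $\circ$ subtracts a matrix of $L^2$ norm $O(1+\Delta/p)$, which does not affect this expansion.

Next, $V$ is half the sample variance of the $q_j$, minus $1/p$ times the average of the products $q_jq_{j'}$. The sample variance has variance $48\mathrm{tr}(\Sigma^4)/h+8(p+\Delta)^2/(h-1)$. The average of the products has variance $O\{p^2(p+\Delta)/h\}$. Hence
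$$\mathrm{Var}(hV)=2hp^2\{1+o(1)\}+O\{h(p\Delta+\Delta^2)\}.$$
Finally, the covariance of the two terms in (2.1) equals $\mathrm{Cov}(\varphi\sum_jy_j^T\Sigma_*y_j,\,hV)$. By the Cauchy–Schwarz inequality, it is $O\{h(1+\varphi)p^2(\varrho+\sqrt\varrho)\}$. ∎

**Proof of Lemma 2.3.** Take $\sigma=1$. Given the data, $T'$ has mean $\langle S_{(1)}^\circ,S_{(2)}^\circ\rangle$ and variance at most $2\|S^\circ_{(1)}\|_F^2\|S^\circ_{(2)}\|_F^2/D$. We have $E\|S^\circ_{(1)}\|_F^2\le\Delta+2p^2/h$. Expanding each $S^\circ_{(i)}$ about its mean $\Sigma_*$ gives
$$\mathrm{Var}\langle S_{(1)}^\circ,S_{(2)}^\circ\rangle\le4\mathrm{tr}\{(\Sigma_*\Sigma)^2\}/h+4(p+\Delta)^2/h^2 .$$
The result follows. ∎

### A.2. The Information Bounds

**Properties of the prior.** By (F1), $\|\Sigma-I\|\lesssim\sqrt\delta$ except with negligible probability. On this event, differences between eigenvalues of $\Sigma$ equal those of $GG^T/d$ in absolute value, up to a uniform factor $1+o(1)$. Chebyshev's inequality gives $\|(GG^T)^\circ\|_F^2=p^2d\{1+o_P(1)\}$. Therefore $\Delta=(p^2/d)\{1+o_P(1)\}$. If $d/(n_0p)$ tends to one from below sufficiently slowly, then $H_1$ has prior probability tending to one.

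Each diagonal entry of $\Sigma$ has the law of $d/\chi^2_{d+2}$. Hence $E\,\mathrm{tr}(\Sigma)=p$, and moments of any fixed order of $\Sigma$ and $S$ are polynomially bounded. It follows that $E\|\Sigma\|^2\lesssim1$.

Let $s_i$ be the singular values of $G$. The function $\sum_id/\max(s_i,\sqrt d/2)^2$ is $16\sqrt\delta$-Lipschitz in $G$. It equals $\mathrm{tr}(\Sigma)$ except with negligible probability. By (F2), $|\mathrm{tr}(\Sigma)-p|\le\ell\sqrt\delta/2$ except with negligible probability.

Now write
$$S=\Sigma^{1/2}Y_t\Sigma^{1/2}+t(\Sigma-I),\qquad Y_t=\sum_{j\le t}(z_jz_j^T-I),\tag{A.1}$$
where the $z_j=\Sigma^{-1/2}x_j$ are standard normal. Note that $t\sqrt\delta\le\sqrt{tp}$ for $t\le d$. By (F1) and Bernstein's inequality, $P_1(E_t^c)$ is negligible. So are the probabilities that $m_t$ is irregular and that $|w-1|>\ell/\sqrt d$.

Given $E_t$, the law of $XX^T$ is orthogonally invariant. For regular $m$, conditioning further on $m_t=m$ multiplies this law by a density at most $e^L$, where
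$$L=B\log2+\ell^2+1=bp\{1+o(1)\}.$$

**Lemma A.1.** *Let $R$ be a traceless symmetric random matrix with an orthogonally invariant law. Suppose that $\|R\|\le\rho$ and $\|R\|_F^2\le\rho_F^2$. Let $E_*$ correspond to a change of measure with density at most $e^L$, where $L\ge1$. If $R'$ is an independent copy under $E_*$, then*
$$\|E_*R\|_F^2\lesssim\rho^2L/p\qquad\text{and}\qquad E_*\langle R,R'\rangle^2\lesssim(\rho_F^2/p+\rho^2L/p)^2 .$$

**Proof.** Given its spectrum $R_0$, $R$ has the law of $OR_0O^T$ with $O$ Haar on $SO(p)$. This matrix is a $2\rho$-Lipschitz function of $O$. By (F2) and (F5), every 1-Lipschitz $f$ satisfies
$$E_*\big[f(R)-E\{f(R)\mid R_0\}\big]^2\lesssim\rho^2L/p .$$
For the first claim, take $f(R)=\langle W,R\rangle$ with $\|W\|_F=1$. Its conditional mean is zero.

For the second claim, note that $E_*\langle R,R'\rangle^2$ is the squared Hilbert–Schmidt norm of the nonnegative operator $E_*(R\otimes R)$. This operator acts on the traceless symmetric matrices, a space of dimension $D_p\asymp p^2$. Let $\mathcal U$ be a nonnegative operator on this space with Hilbert–Schmidt norm one. Then $f(R)=\langle R,\mathcal UR\rangle^{1/2}$ is 1-Lipschitz. Since the conjugation action is irreducible,
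$$E\{f(R)^2\mid R_0\}=\|R_0\|_F^2\,\mathrm{tr}(\mathcal U)/D_p\lesssim\rho_F^2/p .$$
Hence $E_*\langle R,\mathcal UR\rangle\lesssim\rho_F^2/p+\rho^2L/p$. Maximizing over $\mathcal U$ completes the proof. ∎

**Proof of Lemma 3.1.** Under $P_1$, the law of $x_{t+1}$ given $m_t$ is the mixture of (3.1) over $X$ given $m_t$ and over $w$. At nonabsorbing states, $Q_{t,1}$ differs from it only through events of negligible total probability. In one step, the distance between the laws of the state increases by at most the $P_1$-average of this difference. Since $n$ is polynomial in $p$, the first claim follows.

On $E_t$, we have $\|S\|_F^2\lesssim tp^2$. For $t\le p$, this uses the fact that $XX^T$ has rank at most $t$. Hence
$$\|H\|_F^2\lesssim t\delta^2\lesssim1,\qquad \|H\|^2\lesssim\delta^2(1+t/p)=o(\delta),\qquad |\mathrm{tr}(H)|/p=o(d^{-1/2}).$$
Since $\delta\lesssim\ell^{-3}$, it follows that $\|\Theta\|_F\lesssim1$ and $\|\Theta\|^2=o(\delta)$ under $E_*$.

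Let $\Theta'$ be an independent copy of $\Theta$, and put $\tau_j=\mathrm{tr}\{(\Theta\Theta')^j\}$. Gaussian integration gives
$$1+\chi^2_{t,s}=E_*\det(I-s^2\Theta\Theta')^{-1/2}=E_*\exp\Big\{\sum_{j\ge1}\frac{s^{2j}\tau_j}{2j}\Big\}.$$
The norm bounds give $\tau_1=O(1)$, $\tau_2=o(\delta)$ and $\sum_{j\ge3}s^{2j}|\tau_j|=o(\delta^2)$. Thus
$$\chi^2_{t,s}=\frac{s^2}2E_*\tau_1+\frac{s^4}8E_*\tau_1^2+\frac{s^4}4E_*\tau_2+O\big(E_*|\tau_1|^3+E_*|\tau_1\tau_2|\big)+o(\delta^2).\tag{A.2}$$
Here $E_*\tau_1=\|E_*\Theta\|_F^2$, which differs negligibly from $\|\bar H\|_F^2$. Write $\mathcal E$ for any quantity that is $o(\delta^2)+O(u/\ell)$.

Decompose $\Theta=\theta I+\Theta^\circ$, where $\Theta^\circ=wH^\circ$. Then $E_*\theta^2=\{2+o(1)\}/d$ and $E_*\theta^4\lesssim d^{-2}$. We have $\tau_1=\xi+\zeta$, where $\xi=p\theta\theta'$ and $\zeta=\langle\Theta^\circ,\Theta'^\circ\rangle$. Consequently,
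$$E_*\xi^2=\{4+o(1)\}\delta^2,\qquad E_*|\xi|^3\lesssim\delta^3 .$$
Lemma A.1, applied to $S^\circ$, gives
$$(E_*\zeta^2)^{1/2}\lesssim tp/d^2+u=o(\delta)+u .$$
Thus $E_*\zeta^2$ and $\delta(E_*\zeta^2)^{1/2}$ are both $\mathcal E$. Since $\zeta$ is bounded,
$$E_*\tau_1^2=4\delta^2+\mathcal E,\qquad E_*|\tau_1|^3=\mathcal E,\qquad E_*|\tau_1\tau_2|=\mathcal E .$$

It remains to bound $E_*\tau_2$. Put $\mathcal T_{ij,kl}=E_*(\Theta_{ij}\Theta_{kl})$, so that $E_*\tau_2=\sum\mathcal T_{ij,kl}\mathcal T_{jk,li}$. Write $\mathcal T=(E_*\theta^2)I\otimes I+\mathcal R$. The sum of squares of the entries of $\mathcal R$ is $2E_*(\xi\zeta)+E_*\zeta^2=\mathcal E$. We evaluate the terms containing $I\otimes I$ directly, and apply the Cauchy–Schwarz inequality to the remaining term. This gives
$$|E_*\tau_2|\le p(E_*\theta^2)^2+2E_*\theta^2\,E_*\|\Theta^\circ\|_F^2+\mathcal E\lesssim\delta^2/p+\delta^2t/d+\mathcal E=\mathcal E .$$
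Substitution into (A.2) proves (3.2). ∎

**Proof of Lemma 3.2.** Let $P=UU^T$ be the projection onto the column space of $X$, and put $\gamma=t/p$. Given $E_t$, this space is uniformly distributed. By (F4) and (F5), every symmetric $W<I$ satisfies
$$-\frac p2E_*\log\det(I_t-U^TWU)\le L-\frac t2\log\det(I-W).\tag{A.3}$$
Fix $\varepsilon\in(0,1/2)$. For large $p$, we have $\gamma\le\min[\varepsilon,\ \varepsilon^2/\{2\log(1/\varepsilon)\}]$. Let $\mu_i\in[0,1]$ be the eigenvalues of $E_*P$. Let $\Pi$ be the spectral projection for those with $\mu_i>\varepsilon$.

First take $W=(1-\varepsilon)\Pi$. Then
$$\log\det(I_t-U^TWU)=\log\det\{I-(1-\varepsilon)\Pi P\Pi\},$$
which is concave in $P$. Put $r_i=-\frac12\log\{1-(1-\varepsilon)\mu_i\}$. Jensen's inequality and (A.3) give
$$\sum_{\mu_i>\varepsilon}\Big\{r_i-\frac\gamma2\log\frac1\varepsilon\Big\}\le\frac Lp .$$
Each of these $r_i$ is at least $\varepsilon/4$, so their sum is at most $L/\{p(1-\varepsilon)\}$. For $a\ge1$, we have $1-e^{-2ar}\le a(1-e^{-2r})$, and therefore
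$$\psi(ab)\le a^2\psi(b).\tag{A.4}$$
It follows that
$$\sum_{\mu_i>\varepsilon}(\mu_i-\gamma)^2\le\sum_{\mu_i>\varepsilon}\mu_i^2\le(1-\varepsilon)^{-4}\psi(L/p).$$

Next put $R=(I-\Pi)(E_*P-\gamma I)$ and take $W=R/(2\varepsilon)$, so that $\|W\|\le1/2$. We use
$$-\log\det(I_t-U^TWU)\ge\langle P,W\rangle,\qquad -\log\det(I-W)\le\mathrm{tr}(W)+\|W\|_F^2 .$$
Then (A.3) gives $p\|R\|_F^2/(4\varepsilon)\le L+t\|R\|_F^2/(8\varepsilon^2)$. Hence $\|R\|_F^2\le8\varepsilon L/p$.

Since $\varepsilon$ is arbitrary and $\psi(b)\lesssim b$, we obtain
$$\|E_*P-\gamma I\|_F^2\le\psi(b)+o(b).$$

Finally,
$$S=p(P-\gamma I)+(XX^T-pP)^\circ+\mathrm{tr}(S)I/p .$$
On $E_t$, the middle term has operator norm $o(p)$. By Lemma A.1, its mean under $E_*$ has squared Frobenius norm $o(pL)$. The last term has squared norm at most $\ell^2t=o(p^2)$. Dividing $\|E_*S\|_F^2$ by $(d+t)^2$ proves the claim. ∎

**Proof of Lemma 3.3.** We first fix $\Sigma$, so that the state is a function of the independent vectors $z_j$ in (A.1). We show that, for every $n\le d$,
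$$\mathcal G_n:=E\|E(Y_n\mid m_n)\|_F^2\lesssim B\{p+n/\log(2+n/p)\}.\tag{A.5}$$

*One window.* Let $v\ge p$, and let $J$ be a set of at most $v$ indices. Put $z_J=(z_j)_{j\in J}$ and $Y_J=\sum_{j\in J}(z_jz_j^T-I)$. Let $\hat z$ be the Frobenius projection of $z_J$ onto the convex set $\{z:\|z\|\le3\sqrt v\}$. By (F1), $\hat z=z_J$ except with probability $2e^{-v/2}$.

For $\|W\|_F=1$, the function $\langle W,\hat z\hat z^T\rangle$ is $6\sqrt v$-Lipschitz in $z_J$. Apply (F2) and (F5) to the conditional law of $z_J$ given any random variable $M$, and optimize over $W$. This gives
$$E\|E(Y_J\mid M)\|_F^2\le Kv\,\mathcal I(M;z_J)+\epsilon_p,\tag{A.6}$$
where $\mathcal I$ denotes mutual information and $\epsilon_p$ is negligible. Taking $v=p$ proves (A.5) for $n\le p$.

*All scales.* Let $n>p$. Put $\hat Y=E(Y_n\mid m_n)$ and $M_t=E(\hat Y\mid z_1,\ldots,z_t)$. The martingale $M_t$ is a function of $m_t$, because later observations are independent of earlier ones. Extend $M_t$ and $m_t$ as constants for $t<0$ and for $t>n$.

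For each $v=p2^j\le n$ and $1\le t\le3n$, define
$$J(t,v)=(t-2v,\,t-v]\cap\{1,\ldots,n\},\qquad \mathcal I_{t,v}=\mathcal I(m_t;z_{J(t,v)}\mid z_i,\ i\le t-2v).$$
We have $E\langle\hat Y,Y_{J(t,v)}\rangle=E\langle M_t-M_{t-2v},Y_{J(t,v)}\rangle$. The difference $M_t-M_{t-2v}$ is a function of $m_t$ and $(z_i)_{i\le t-2v}$.

Every index in $\{1,\ldots,n\}$ lies in exactly $v$ of the windows $J(t,v)$. Orthogonality of martingale increments gives $\sum_tE\|M_t-M_{t-2v}\|_F^2\le2v\mathcal G_n$. By (A.6) and the Cauchy–Schwarz inequality,
$$v\mathcal G_n=\sum_tE\langle\hat Y,Y_{J(t,v)}\rangle\le(2v\mathcal G_n)^{1/2}\Big\{\sum_t(Kv\,\mathcal I_{t,v}+\epsilon_p)\Big\}^{1/2}.$$
Thus $\mathcal G_n\lesssim\sum_t\mathcal I_{t,v}+n\epsilon_p$ at every scale $v$.

For fixed $t$, the windows at the different scales are disjoint and consecutive. The chain rule therefore gives $\sum_v\mathcal I_{t,v}\le B\log2$. Summing over the $1+\lfloor\log_2(n/p)\rfloor$ scales proves (A.5).

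*Averaging over the prior.* Under $P_1$, put $\hat S=E(S\mid m_t)$ and $\mathcal F=E\|\hat S\|_F^2=E\langle\hat S,S\rangle$. Conjugacy gives $E\langle\hat S,\Sigma-I\rangle=\mathcal F/(d+t)$. By (A.1),
$$\frac d{d+t}\,\mathcal F=E\langle\hat S,\Sigma^{1/2}Y_t\Sigma^{1/2}\rangle\le\mathcal F^{1/2}\{E(\|\Sigma\|^2\mathcal G_t)\}^{1/2}.$$
The bound (A.5) is uniform in $\Sigma$, and $E\|\Sigma\|^2\lesssim1$. Hence $\mathcal F$ satisfies the same bound.

At a regular state,
$$\|E_*S\|_F\le2\|\hat S\|_F+2\|E(S1_{E_t^c}\mid m_t)\|_F .$$
The last term has negligible mean square. This completes the proof. ∎

### A.3. The Sample Sizes

**Implementation of the procedures.** All sample sizes are polynomial in $p$, and $1/p\le\sigma\le p$. Thus each scalar can be stored in $O(\ell)$ bits, with accumulated rounding errors below any prescribed power of $1/p$. We reject $H_0$ on overflow.

Under $H_0$, overflow and violation of the norm condition have probability $o(1)$. Under $H_1$, they can only increase the power. By Lemma 2.1, it is therefore enough to analyze the ideal statistics of Section 2. Since $h\to\infty$, we may condition on a value of $\hat\sigma$ with $\hat\sigma/\sigma\to1$.

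**Proof of Theorem 4.1.** *Upper bound.* First use (2.2), with $D=\lfloor cB/\ell\rfloor$ and $h=\lceil Kn_0(1+p/\sqrt D)\rceil$. Reject $H_0$ if $T'>\hat\sigma^2\Delta_L/2$. By Lemma 2.3, $\mathrm{Var}(T')/\{\sigma^4\max(\Delta,\Delta_L)^2\}$ is as small as desired when $K$ and $p$ are large. Chebyshev's inequality gives $N_{\max}\lesssim n_0+n_0p\sqrt{\ell/B}$.

Now suppose that $n_0^2/(1+b)\le n_0p\sqrt{\ell/B}$. This implies $(1+b)\Delta_L\ge1$. Use (2.1) with
$$k=\lfloor\min(b,n_0)\rfloor,\qquad a_i=1/2,\qquad h=\lceil n_0^2/(1+k)\rceil ,$$
and take $\varepsilon=1/\ell$ in Lemma 2.1. The code words occupy at most $B/2$ bits. If $k>0$, then $k\Delta_L\gtrsim1$. By Lemma 2.2,
$$\mathrm{Var}\big[T/\{h(1+\varphi)\sigma^2\}\big]\lesssim\max(\Delta,\Delta_L)^2 .$$
Average $T/\{h(1+\varphi)\}$ over a large fixed number of epochs, and use the same threshold. This gives $N_{\max}\lesssim n_0+n_0^2/(1+b)$.

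*Lower bound.* Suppose that the laws of $(\omega,m_n)$ under $P_0$ and $P_1$ are at total variation distance at most $(1-\alpha-\beta)/2$. Acceptance by time $n$ has probability at most $\beta+o(1)$ under $P_1$. It has probability at least $1-\alpha-E_0(N)/n$ under $P_0$. Hence $E_0(N)\gtrsim n$. We verify the supposition for two choices of $n$.

First let $n=\lfloor cn_0\rfloor$. By (3.1), the chain rule and convexity, the divergence of the first $n$ observations under $P_1$ from $P_0$ is at most
$$\frac12\sum_{t<n}E\{-p\log w-\log\det(I+H)\}.$$
Here $-E(\log w)\le2/d$. Since $H\ge-I/2$ and $E(H)=0$, we have $-E\log\det(I+H)\le E\|H\|_F^2$. The sequence $H$ is a martingale with increments $(x_{t+1}x_{t+1}^T-I-H)/(d+t+1)$, so $E\|H\|_F^2\lesssim t\delta^2$. The divergence is thus $O(n\delta+n^2\delta^2)=O(c)$. For small $c$, Pinsker's inequality gives $N_E\gtrsim n_0$.

Next let $M=\min\{n_0^2/(1+b),\ n_0p\sqrt{\Lambda/B}\}$ and $n=\lfloor cM\rfloor$. We may assume that $M\ge n_0$, so that $b\le n_0$. Then
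$$n\le n_0^2,\qquad n\lesssim d/\ell,\qquad u\lesssim\delta+\Lambda/M\lesssim\ell^{-2}.$$
Hence Lemma 3.1 applies. The quantities $\chi^2_{t,1}$ are bounded, so their means under $\tilde P$ and $P_1$ differ negligibly. By the chain rule and Lemmas 3.1 and 3.3,
$$\mathrm{KL}(\tilde P\|P_0)\lesssim n\delta^2(1+b)+\frac{Bn^2}{d^2\log(2+n/p)}.$$
The first term is $O(c)$. The second increases with $n$, so we may evaluate it at $n=cn_0p\sqrt{\Lambda/B}$. There, concavity of the logarithm gives $\log(2+n/p)\gtrsim c\Lambda$. Thus the second term is also $O(c)$. Pinsker's inequality and Lemma 3.1 give $N_E\gtrsim M$. ∎

**Proof of Theorem 4.2.** Note that $1+\psi(b)\asymp1+b$ and $\iota\to0$.

*Lower bounds.* Fix $s>0$ and put $n=\lfloor s/\iota\rfloor$. By (A-ii), $n=o(p)$ and $u\lesssim\iota$, so Lemmas 3.1 and 3.2 apply.

Let $1+g_t$ be the density of $Q_{t,1}(\cdot\mid m_t)$ with respect to $N_p(0,I)$. The Ornstein–Uhlenbeck operator in (F3) maps the density of $Q_{t,3}$ to that of $Q_{t,1}$. Hence, conditionally on the past under $P_0$ and uniformly in the state,
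$$E(g_t)=0,\qquad v_t:=E(g_t^2)\le\iota',\qquad E(g_t^4)\le(\chi_{t,3}^2)^2\lesssim\iota^2,\tag{A.7}$$
where $\iota'=\iota\{1+o(1)\}$ is deterministic. Also, $g_t=0$ after absorption.

For $N_{\max}$, supply at each step an additional, conditionally independent normal observation with variance one. Let its mean be $0$ under $P_0$ and $\sqrt{\iota'-v_t}$ under $\tilde P$. By (A.7),
$$\sum_{t<n}(g_t^2-v_t)\to0\qquad\text{and}\qquad\sum_{t<n}|g_t|^3\to0$$
in $P_0$-probability. The martingale central limit theorem shows that the log-likelihood ratio of the enlarged experiment tends in law to $N(-s/2,s)$ under $P_0$.

By the Neyman–Pearson lemma, a test of size at most $\alpha$ with $N\le n$ rejects under $\tilde P$ with probability at most $\Phi(\sqrt s-z_\alpha)+o(1)$. Here $\Phi$ is the standard normal c.d.f. By Lemma 3.1, the same bound holds under $P_1$. Power $1-\beta$ therefore requires $s\ge(z_\alpha+z_\beta)^2$.

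For $N_E$, replace $g_t$ by $(1-\iota^2)g_t$. This changes $\tilde P$ by at most $n\iota^2=o(1)$ in total variation, and ensures $1+g_t\ge\iota^2$. By (A.7),
$$E\{g_t-\log(1+g_t)\}\le\frac{v_t}2+KE|g_t|^3+2\log(1/\iota)\,P_0(g_t<-1/2)\le\frac\iota2\{1+o(1)\}.$$
Hence $\mathrm{KL}(P_0\|\tilde P)\le\frac\iota2\{1+o(1)\}E_0(N)$.

We may assume that $\iota E_0(N)\le K$. Acceptance by time $n$ then has probability at least $1-\alpha-K/s-o(1)$ under $P_0$. It has probability at most $\beta+o(1)$ under $\tilde P$. Apply the data processing inequality to this event. Letting $p\to\infty$ and then $s\to\infty$ gives $\liminf\iota N_E\ge2\mathcal K$.

*Upper bounds.* By (A-ii), $b\iota\to0$. Choose $\eta\to0$ so slowly that $\eta\ge\ell^{-1/4}$ and $b\iota/\eta\to0$. Take an allocation that attains $\psi\{(1-\eta)b\}$ to within $\eta b$, and discard all rates below $\eta$. Since $(1-e^{-2r})^2\le4r^2$, this loses at most $4\eta b$. Thus $k\le b/\eta$ and, by (A.4),
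$$1+\varphi=\{1+\psi(b)\}\{1+o(1)\}.$$
Take $\varepsilon=\eta^3$ in Lemma 2.1. The code words occupy at most $\{1-\eta+O(\eta^2)\}B$ bits, which leaves room for the scalars. Since $k\iota\to0$, we can choose $h$ as in Step 1. Reaching time $s$ then takes $\{s+o(1)\}/\iota$ observations.

Consider any sequence of covariance matrices in $H_0$ or $H_1$, and put $x=\Delta/\Delta_L$. Since $h=o(n_0^2)$, $h=o(p)$ and $\varphi=o(h)$, we have $\varrho=o(1+x^2)$ in Lemma 2.2. Hence each epoch adds to $Z$ an independent term with
$$\text{mean }\ h\iota x\{1+o(1)\}\qquad\text{and variance }\ h\iota\{1+o(1+x^2)\}.$$
This term is a Gaussian polynomial of degree four, so it has bounded kurtosis by (F3).

Pass to a subsequence on which $x$ converges in $\{0\}\cup[1,\infty]$. If the limit is finite, Lyapunov's theorem shows that the finite-dimensional laws of $Z$ converge to those of a standard Brownian motion with drift $x$. If $x\to\infty$, Chebyshev's inequality shows that $Z(s)\to\infty$ in probability for each fixed $s>0$. The test then rejects at its first inspection with probability tending to one.

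For both rules in Step 3, the limiting rejection probability is nondecreasing in $x$. It therefore suffices to consider $x=0$ and $x=1$. The fixed-time rule has limiting errors $\alpha'$ and $\beta'$.

For Brownian motion, the continuously monitored rule is the sequential probability ratio test of Wald (1947). Its errors are exactly $\alpha'$ and $\beta'$. Its expected duration at $x=0$ is $2\mathcal K$ evaluated at $(\alpha',\beta')$. As the grid becomes finer and longer, the errors and expected duration of the grid rule converge to these values. For a fixed grid, $\iota N$ is bounded, so its expectation converges as $p\to\infty$. Letting $\alpha'\uparrow\alpha$ and $\beta'\uparrow\beta$ proves both upper bounds. ∎
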